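# The Inverse of the Decoding Matrix in Sparse Random Linear Network Coding: Limit Law and Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that decodes a sparse random linear network code from exactly $n$ packets inverts a sparse random $n\times n$ matrix over $F_q$, conditioned on being nonsingular. Chen, Lu and Dong approximated the entries of this inverse and left their distribution open. We determine it as $n\to\infty$, for every field and every probability $p_0\in[1/q,1)$ of a zero coefficient. Let $d\in[0,\infty]$ be the limit of $n(1-p_0)$. There is a phase transition at $d=1$. For $d<1$, the inverse has about $n/(1-d)$ nonzero entries on average. For $d>1$, it has about $(1-1/q)\theta^2n^2$ of them, where $\theta=\theta(d)$ is explicit and does not depend on the field. For fixed $q$ we also find the joint limit law of the entries. They look like those of a uniform matrix in which each row and each column is independently set to zero with probability $1-\theta$. For finite $n$, an exact identity relates the law of one entry to the decoding success probability.

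**Index Terms:** Sparse random linear network coding, sparse matrices, inverse matrix, phase transition.

## I. Introduction

Sparse Random Linear Network Coding (SRLNC) protects multicast traffic against erasures while keeping most coding coefficients equal to zero [3], [4]. The receiver, however, must undo the coding, and this is described by the inverse of the decoding matrix. A column of the inverse lists the coded packets needed to rebuild one source packet. A row lists the source packets damaged by one corrupted coded packet. It is therefore natural to ask how much sparsity survives inversion.

The question also arises in performance analysis. Chen, Lu and Dong [1] derived a closed-form approximation to the decoding success probability by treating the entries of the inverse as independent copies of a coding coefficient. They identified this step as the origin of their error. They posed the distribution of these entries as an open problem, and suggested that it would lead to the exact decoding probability.

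In the asymptotic setting, most work concerns the rank. At densities of order $(\ln n)/n$ and above, it was studied by Blömer, Karp and Welzl [5], Cooper [6] and Lee [7]. Luh, Meehan and Nguyen [8] studied the equidistribution of normal vectors of random hyperplanes over prime fields, and a row of an inverse is such a vector. At density $d/n$, Coja-Oghlan *et al.* determined the typical rank [9] and, over $F_2$, the typical structure of the kernel [10]. At that density a square matrix is nonsingular only with exponentially small probability, so results on typical matrices do not describe the invertible ones.

For finite $n$, Li, Mow and Tsang [11] bounded the singularity probability over large fields by means of zero patterns, and Brown, Johnson and Tassi [4] gave a recursive approximation. Chen, Lu and Dong [2] later wrote the decoding probability exactly, using sums over all full rank matrices. To our knowledge, the law of the inverse has not been found at any density $d/n$ with constant $d>0$.

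This paper makes the following contributions, all for square matrices.

- We find the limit law of an entry of the inverse, uniformly in $q$ and in $p_0\in[1/q,1)$. We also find the limit law of the weight of a row and, for fixed $q$, of every submatrix of fixed size (Theorem 2 and Corollary 1). The inverse changes from sparse to dense at $d=1$.
- We prove, for every $n$, an exact identity between the law of an entry and the probability of nonsingularity (Theorem 1). For square matrices, this confirms the suggestion in [1].
- We give a method that transfers such laws from perfect matchings to every finite field, including $F_2$, although the conditioning event is exponentially rare.

Section II fixes the model. Section III contains the analysis, and Section IV evaluates the resulting formulas. Section V concludes. Three technical proofs are in the appendix.

## II. System Model

A generation consists of source packets $\mathbf x_1,\dots,\mathbf x_n$. A receiver collects $n$ coded packets $(\mathbf y_1,\dots,\mathbf y_n)=(\mathbf x_1,\dots,\mathbf x_n)M$. The entries of $M$ are independent, with

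$$
\Pr\{M_{ij}=t\}=\begin{cases}p_0,&t=0,\\ \dfrac{1-p_0}{q-1},&t\in F_q\setminus\{0\},\end{cases}\qquad \frac1q\le p_0<1. \tag{1}
$$

We write

$$
p=1-p_0,\qquad \bar q=1-1/q,\qquad \rho=1-p/\bar q\in[0,p_0],\qquad \beta=\ln(1/p_0).
$$

Let $P_n$ be the probability that $M$ is nonsingular, with $P_0=1$. Let $H=H_n$ be $M$ conditioned on this event. The weight $\mathrm{wt}(\cdot)$ counts nonzero entries. Let $W_n$ be the weight of the first row of $H^{-1}$, and put

$$
\pi_n=\Pr\{(H^{-1})_{11}\ne0\}=E[W_n]/n.
$$

The law of $H^{-1}$ is invariant under transposition, and under permuting or rescaling rows and columns. Hence every entry of $H^{-1}$ takes each nonzero value with probability $\pi_n/(q-1)$.

Limits are taken as $n\to\infty$ with $np\to d\in[0,\infty]$. Unless stated otherwise, $q$ may depend on $n$ arbitrarily. To describe the limits, let

$$
f(s)=\left(\frac{\sinh(s/2)}{s/2}\right)^2,\qquad f(0)=1.
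$$

For $s>0$ we have $f'/f=\coth(s/2)-2/s\in(0,1)$. Thus $f$ increases, and $s+1/f(s)$ increases strictly from $1$ to $\infty$. Set $x=0$ if $d\le1$. If $1<d<\infty$, let $x>0$ solve

$$
x+\frac1{f(x)}=d. \tag{2}
$$

Define

$$
\theta=\theta(d)=x/d,\qquad \tau=d-x\in[0,1],
$$

with $\theta(0)=0$ and $\theta(\infty)=1$. The function $\theta$ is continuous on $[0,\infty]$.

## III. Performance Analysis

### A. Previous Results Analysis

Lemma 3 of [1] approximates the entries of $H^{-1}$ as independent with law (1). It thus predicts that $\pi_n\approx p$ and that entries in one row are uncorrelated. We will see that both predictions fail when $1<d<\infty$.

The difficulty is that an entry of $H^{-1}$ depends on the whole matrix, including cancellations specific to the field. Our argument has three steps.

1. The law of the weight of one *column of $H$* determines the limit law of the weight of one *row of $H^{-1}$*.
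2. The former law is asymptotically unchanged if nonsingularity is replaced by the existence of a perfect matching.
3. The resulting matching model can be solved.

In the *matching model*, each cell of an array is occupied independently with probability $p$. A square array is called nonsingular if its occupied cells contain a perfect matching of rows to columns. In this model we set $\bar q=1$ and $\rho=p_0$, and we mark quantities with a star.

### B. Exact Relations

For an $n\times(n-1)$ matrix or array, let $X$ be the set of rows whose deletion leaves it nonsingular. Let $\sigma_n(a)=\Pr\{|X|=a\}$, with no conditioning.

Over $F_q$, if $X\neq\emptyset$, Cramer's rule shows that the left kernel is spanned by a vector $y$ with support $X$. Thus $W_n=|X|$ for the matrix $H$ without its first column. We define $W_n^*$ in the same way.

The following lemma records the effect of adding one column or one row.

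**Lemma 1.** *Let $g$ be the first column of $H$. For $0<s\le1$, let $\rho_s=1-ps/(\bar q(p_0+ps))$. In both models, for $1\le a\le n$,*

$$
P_n\Pr\{W_n=a\}=\bar q(1-\rho^a)\,\sigma_n(a), \tag{3}
$$

$$
nP_{n-1}=\sum_{a=1}^n a\,\sigma_n(a), \tag{4}
$$

$$
E\big[s^{\mathrm{wt}(g)}\mid W_n=a\big]=(p_0+ps)^n\,\frac{1-\rho_s^a}{1-\rho^a}. \tag{5}
$$

*Over $F_q$, if $\tilde h$ is an independent row with i.i.d. entries (1), then*

$$
P_{n-1}\Pr\{1+\mathrm{wt}(\tilde hH_{n-1}^{-1})=a\}=\frac an\,\sigma_n(a). \tag{6}
$$

*Proof.* Fix the last $n-1$ columns, with $|X|=a$. An unconditioned column $g$ completes them to a nonsingular matrix exactly when $yg\ne0$. For a nontrivial additive character $\chi$, we have $1\{yg=0\}=q^{-1}\sum_t\chi(tyg)$. Hence

$$
E[s^{\mathrm{wt}(g)};\,yg\ne0]=\bar q\left[(p_0+ps)^n-(p_0+ps)^{n-a}\Big(p_0-\frac{ps}{q-1}\Big)^a\right]=\bar q(p_0+ps)^n(1-\rho_s^a).
$$

In the matching model the condition is that $g$ meets $X$, which gives the same final expression. Since $\rho_1=\rho$, this proves (3) and (5).

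Given $|X|=a$, the last row lies in $X$ with probability $a/n$. It does so exactly when the first $n-1$ rows are nonsingular, which proves (4). Over $F_q$ the kernel is then spanned by $(\tilde hH_{n-1}^{-1},-1)$, which proves (6). ∎

Combining (3) and (4), and using that $a/(1-\rho^a)$ increases with $a$, we obtain

$$
R_n:=\frac{P_{n-1}}{P_n}=E\left[\frac{W_n}{\bar qn(1-\rho^{W_n})}\right],\qquad \frac1{np}\le R_n\le\frac1{\bar q(1-\rho^n)}. \tag{7}
$$

**Theorem 1.** *For all $n\ge1$, all $q$ and $1/q\le p_0<1$,*

$$
\pi_n=\Big(1-\frac1q\Big)\frac{P_{n-1}}{P_n}+\frac{p_0-1/q}{n^2}\,\frac{\partial\ln P_n}{\partial p_0}. \tag{8}
$$

*Consequently, as functions of $p_0$, the lists $(\pi_1,\dots,\pi_n)$ and $(P_1,\dots,P_n)$ determine each other.*

*Proof.* Give each column its own parameter $\rho$. The function $\sigma_n$ does not depend on the parameter of the first column. Summing (3) and using symmetry among the columns gives

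$$
\rho\,\frac{\partial P_n}{\partial\rho}=-n\bar q\sum_a a\rho^a\sigma_n(a).
$$

By (3) and (4),

$$
n\pi_nP_n=\bar q\sum_a a(1-\rho^a)\sigma_n(a)=\bar qnP_{n-1}+\frac\rho n\frac{\partial P_n}{\partial\rho}.
$$

Since $\rho\,\partial_\rho=(p_0-1/q)\,\partial_{p_0}$, this is (8).

Conversely, given $\pi_n$ and $P_{n-1}$, (8) is a linear differential equation for $P_n$. Its coefficients are locally bounded on $(1/q,1]$. The condition $P_n=0$ at $p_0=1$ therefore determines the solution. ∎

### C. The Weight of a Row in the Matching Model

We use the numbers $t_a=a^{a-1}/a!$ and the classical tree identities

$$
\sum_{a\ge1}t_a(te^{-t})^a=t,\qquad \sum_{a\ge1}\frac{t_a}a(te^{-t})^a=t-\frac{t^2}2\qquad(0\le t\le1). \tag{9}
$$

The next lemma identifies $W_n^*$ with a part of a random partition.

**Lemma 2.** *Define $v_a$, $c_a$ and $\gamma_n$ by the formal identities*

$$
\sum_{a\ge1}v_az^a=z\exp\sum_{a\ge1}f(a\beta)v_az^a, \tag{10}
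$$

$$
c_a=\frac{1-e^{-a\beta}}{(a\beta)^2}\,v_a,\qquad \sum_{n\ge0}\gamma_nz^n=\exp\sum_{a\ge1}c_az^a.
$$

*Choose a partition of $n$, having $m_a$ parts of size $a$, with probability $\gamma_n^{-1}\prod_a c_a^{m_a}/m_a!$. Then choose a part with probability proportional to its size. This size has the law of $W_n^*$, that is,*

$$
\Pr\{W_n^*=a\}=\frac{a\,c_a\gamma_{n-a}}{n\gamma_n}. \tag{11}
$$

*Proof.* Call an $a\times(a-1)$ array *flexible* if deleting any one row leaves a perfect matching. Let $u_a$ be the probability of this event, with $u_1=1$.

We use a special case of the Dulmage–Mendelsohn decomposition [12]. In an $n\times(n-1)$ array, a set $S$ of $a\ge1$ rows equals $X$ if and only if there is a set $Y$ of $a-1$ columns such that

- the block $S\times Y$ is flexible,
- the block $S\times Y^c$ is empty, and
- the block $S^c\times Y^c$ has a perfect matching.

Sufficiency is immediate. For necessity, take a matching that misses one row of $X$. The rows and columns reachable from that row by alternating paths have the three properties, so those rows form $X$. The set $Y$ is unique, since it is the set of neighbors of $S$. Therefore

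$$
\sigma_n^*(a)=\binom na\binom{n-1}{a-1}u_a\,p_0^{a(n-a)}P^*_{n-a}.
$$

Put $\kappa=\beta^2e^{\beta/2}$. We check that the sequences

$$
\gamma_n=\frac{e^{\beta n^2/2}P_n^*}{\kappa^n\,n!^2},\qquad v_a=\frac{(a\beta)^2e^{\beta a^2/2}u_a}{\kappa^a\,a!^2}
$$

satisfy the defining identities. With this substitution, (3) becomes (11). Summing (11) over $a$ shows that $\Gamma(z)=\sum\gamma_nz^n$ equals $\exp\sum c_az^a$. Equation (4) becomes $e^{\beta(n-1)}\gamma_{n-1}=\sum_av_a\gamma_{n-a}$. Hence

$$
\sum_av_az^a=\frac{z\,\Gamma(e^\beta z)}{\Gamma(z)}=z\exp\sum_a(e^{a\beta}-1)c_az^a,
$$

which is (10). Finally $E[m_a]=c_a\gamma_{n-a}/\gamma_n$, so (11) is the law of the chosen part. ∎

*Remark:* After a change of variables, (10) is the Toda equation that Pandharipande [13] and Okounkov [14] obtained for Hurwitz numbers. Flexible arrays also describe the faces of the transportation polytopes for which Pak [15] gave a recurrence. We do not use results from these works.

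The next lemma gives the growth of $v_a$. Put

$$
\psi(t)=t-\ln t,\qquad I(s)=\int_0^s\psi\big(1/f(u)\big)\,du.
$$

Since $\psi$ decreases strictly on $(0,1]$, the function $I$ is strictly convex.

**Lemma 3.** *Fix $D>0$. As $\beta\to0$, we have $\beta\ln v_a=I(a\beta)+o(1)$, uniformly for $1\le a\le D/\beta$. Moreover, $t_a\le v_a\le f(a\beta)^at_a$ for all $a$ and $\beta$.*

*Proof.* The proof is given in the appendix. ∎

We now show that the partition has one macroscopic part when $d>1$ and none otherwise. From here on, $\xi$ is a Bernoulli variable with mean $\theta$.

**Lemma 4.** *If $0<d<\infty$, then $W_n^*/n\to\theta\xi$ in distribution.*

*Proof.* Here $n\beta\to d$. We will use the bounds

$$
e^{-a\beta}\frac{v_a}{a\beta}\le c_a\le\frac{v_a}{a\beta}. \tag{12}
$$

*Forests.* Let $J(y)=\int_0^y\psi(\min(1,u))\,du$, and let

$$
\Phi_k=[z^k]\exp\Big(\frac1\beta\sum_a\frac{t_a}az^a\Big)=\frac{\beta^{-k}}{k!}\sum_F\beta^{|E(F)|},
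$$

where $F$ ranges over forests on $k$ labelled vertices. Evaluate the series at $z=te^{-t}$ with $t=\min(1,k\beta)$. By (9), this gives $\beta\ln\Phi_k\le J(k\beta)$.

This bound is asymptotically exact when $k\beta\to y\in(0,1]$. To see this, lower the edge weight to $\beta'=(1-\delta)\beta$. The sum over forests becomes $(1+\beta')^{\binom k2}$ times the probability that $G(k,\beta'/(1+\beta'))$ is a forest. That graph is subcritical, so the probability is bounded away from zero [16]. Stirling's formula, followed by $\delta\to0$, gives the limit $y-y\ln y+y^2/2=J(y)$.

*Lower bound.* By (12) and Lemma 3, $\gamma_k\ge e^{-k\beta}\Phi_k$. If $x=0$, take $k=n$. If $x>0$, use also $\gamma_n\ge(a/n)c_a\gamma_{n-a}$ with $a=\lfloor\theta n\rfloor$. Since $d-x\in(0,1]$, in both cases

$$
\beta\ln\gamma_n\ge I(x)+J(d-x)-o(1). \tag{13}
$$

*Upper bound.* Give a part of size $a$ the mass $da/n$, and call it big if its mass exceeds $\varepsilon$. For fixed $\varepsilon$, there are polynomially many possible lists of big parts. Fix a list with total mass $s$ and largest mass $s_1$, where $s=s_1=0$ for the empty list.

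The other parts have some total size $k$. By (12) and Lemma 3, their total weight is at most $f(2\varepsilon)^k\Phi_k$. Since $I(u)/u$ increases, the sum of $I$ over the big masses is at most $sI(s_1)/s_1$, where $I(0)/0$ means $1$. So all partitions with this list have total weight at most

$$
\exp\frac{\Psi(s_1,s)+d\ln f(2\varepsilon)+o(1)}\beta,\qquad \Psi(s_1,s)=\frac{s\,I(s_1)}{s_1}+J(d-s). \tag{14}
$$

*The maximum.* The function $\Psi$ is continuous on $0\le s_1\le s\le d$ and strictly increasing in $s_1$. Along $s_1=s$, its derivative is

$$
\psi(1/f(s))-\psi(\min(1,d-s)).
$$

For $0<s<d$, this has the sign of $d-s-1/f(s)$. Thus $(x,x)$ is the unique maximizer, and the maximum is $I(x)+J(d-x)$.

Given $\delta>0$, the function $\Psi$ stays a positive amount below its maximum outside the $\delta$-neighborhood of $(x,x)$. Choose $\varepsilon<\delta$ so that $d\ln f(2\varepsilon)$ is less than half this amount. By (13) and (14), both $s_1$ and $s$ are within $\delta$ of $x$ with probability tending to one.

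Hence, in probability, the largest part has size $\theta n+o(n)$ and the second largest has size $o(n)$. Lemma 2 completes the proof. ∎

### D. The Weight of a Row over a Finite Field

When $d$ is finite, the next lemma shows that cancellations in $F_q$ cost at most a factor $e^{O(\sqrt n)}$.

**Lemma 5.** *For all $n$, $q$ and $1/q\le p_0<1$,*

$$
0\le\ln\frac{P_n^*}{P_n}\le\frac{5q}{(q-1)^2}\,n\sqrt\beta\le10\,n\sqrt\beta.
$$

*Proof.* The proof is given in the appendix. ∎

To pass from the whole matrix to one column, we use a theorem of Anari, Oveis Gharan and Vinzant [17], also proved by Brändén and Huh [18]. It states that, for a matroid of rank $n$, the polynomial $\sum_{\text{bases }B}\prod_{e\in B}z_e$ is log-concave on the positive orthant. By homogeneity, its $n$th root is concave. The entropy inequality deduced from it below is known as entropic independence [19], [20].

**Lemma 6.** *Let $\nu$ and $\nu^*$ be the laws of the support of the first column in the two conditioned models. Their relative entropy satisfies $D(\nu\|\nu^*)\le10\sqrt\beta$.*

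*Proof.* For nonnegative weights $w(S)$ on subsets of $\{1,\dots,n\}$, let $Z(w)$ be the sum of $\prod_jw(S_j)$ over all tuples $(S_1,\dots,S_n)$ that have distinct representatives.

Take the transversal matroid on $L$ copies of each subset, with weights $w(S)/L$. As $L\to\infty$, $n!$ times its basis polynomial tends to $Z(w)$. Hence $Z^{1/n}$ is concave. It is also homogeneous of degree one. Its tangent plane at the unconditioned law of a column support therefore gives, for every $\varphi\ge0$,

$$
E^*\prod_{j=1}^n\varphi(S_j)\le\big(E^*\varphi(S_1)\big)^n.
$$

Here $E^*$ refers to the conditioned matching model. Take $\varphi=\nu/\nu^*$ on nonempty sets, so that the right side is $1$.

The law of the support of $H$ has density at most $P_n^*/P_n$ with respect to the conditioned matching model. By Jensen's inequality,

$$
nD(\nu\|\nu^*)=E\ln\prod_j\varphi(S_j)\le\ln E\prod_j\varphi(S_j)\le\ln\frac{P_n^*}{P_n}.
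$$

Now apply Lemma 5. ∎

We can now recover the weight of a row of the inverse from the weight of a column.

**Lemma 7.** *Let $0<d<\infty$. Then:*

1. *$W_n/(\bar qn)\to\theta\xi$ in distribution.*
2. *$R_n\to R:=\tau e^x/d^2$.*
3. *For an independent row $\tilde h$ with i.i.d. entries (1), $\mathrm{wt}(\tilde hH^{-1})/(\bar qn)$ converges in distribution. The limit is $0$ with probability $e^{-x}$ and $\theta$ otherwise.*

*Proof.* Let $\omega\in[0,2]$ be a subsequential limit in distribution of $W_n/(\bar qn)$. Along this subsequence, (5) gives

$$
E[s^{\mathrm{wt}(g)}]\to e^{d(s-1)}\,E\left[\frac{1-e^{-ds\omega}}{1-e^{-d\omega}}\right],\qquad0<s\le1,
$$

where ratios at $\omega=0$ are defined by continuity. By Lemma 4, the same holds in the matching model with $\theta\xi$ in place of $\omega$. By Lemma 6 and Pinsker's inequality, the two limits agree.

Cancel $e^{d(s-1)}$ and differentiate in $s$. We find that

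$$
E\left[\frac{\omega}{1-e^{-d\omega}}\,e^{-ds\omega}\right]
$$

is unchanged when $\omega$ is replaced by $\theta\xi$. The first factor is positive and bounded. Uniqueness of Laplace transforms now proves the first claim.

By (7),

$$
R_n\to\frac{1-\theta}d+\frac{\theta^2}{1-e^{-x}}=\frac1{d^2}\Big(\tau+\frac{x^2}{1-e^{-x}}\Big),
$$

where the second term is zero if $x=0$. For $x>0$, (2) says that $\tau(e^x-1)=x^2/(1-e^{-x})$. This proves the second claim.

Finally, apply (3) and (6) at size $n+1$. The limit law in the third claim is the law of $\omega$ reweighted by $\omega/(R(1-e^{-d\omega}))$. Its mass at zero is $(1-\theta)/(dR)=e^{-x}$. ∎

### E. The Law of the Inverse Matrix

One more lemma covers all densities above order $1/n$.

**Lemma 8.** *Let $d=\infty$, and let $h$ be a deterministic nonzero row vector of bounded weight. Then $\mathrm{wt}(hH^{-1})/(\bar qn)\to1$ in probability.*

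*Proof.* The proof is given in the appendix. ∎

**Theorem 2.** *Let $n\to\infty$ with $1/q\le p_0<1$ and $n(1-p_0)\to d\in[0,\infty]$. In (a) and (b), $q$ may vary with $n$.*

*(a) Rows. We have $W_n/(\bar qn)\to\theta\xi$ in distribution, where $\xi$ is Bernoulli with mean $\theta$. If $d<\infty$, then for each fixed $b\ge1$,*

$$
\Pr\{W_n=b\}\to(1-\theta)\,\frac{(b\tau)^{b-1}e^{-b\tau}}{b!}. \tag{15}
$$

*These limits sum to $1-\theta$.*

*(b) Total weight. We have $\mathrm{wt}(H^{-1})/(\bar qn^2)\to\theta^2$ in probability. If $d<1$, then $E[\mathrm{wt}(H^{-1})]/n\to1/(1-d)$.*

*(c) Joint law. If $q$ and $k$ are fixed, any prescribed $k\times k$ submatrix of $H^{-1}$ converges in distribution to*

$$
(\xi_i\,\zeta_j\,U_{ij})_{1\le i,j\le k}.
$$

*Here all variables are independent, the $\xi_i$ and $\zeta_j$ are Bernoulli with mean $\theta$, and the $U_{ij}$ are uniform on $F_q$.*

*Proof.* **Step 1: rows.** For $d=\infty$, part (a) follows from Lemma 8. For $d=0$, we use $\sigma_n(1)=np_0^{n-1}P_{n-1}$. By (3) and (7),

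$$
\Pr\{W_n=1\}=np\,p_0^{n-1}R_n\ge p_0^{n-1}\to1.
$$

Let $0<d<\infty$. By Lemma 7, only (15) remains. Choose a set $S$ of $b$ rows and a set $Y$ of $b$ columns that includes the first column. Consider the following event.

- The rows in $S$ vanish outside $Y$, and the block $S^c\times Y^c$ is nonsingular.
- Within $S$, the first column has exactly one nonzero entry.
- Within $S$, the other columns of $Y$ have two nonzero entries each, and these pairs form a tree on $S$.

On this event the matrix is nonsingular and the first row of its inverse has support $S$. The events for different pairs $(S,Y)$ are disjoint. Hence

$$
\Pr\{W_n=b\}\ge\binom nb\binom{n-1}{b-1}b^{b-1}(b-1)!\;p^{2b-1}p_0^{bn-2b+1}\,\frac{P_{n-b}}{P_n}.
$$

Lemma 7 applies at each of the sizes $n,\dots,n-b+1$, so $P_{n-b}/P_n\to R^b$. The lower bound therefore tends to $t_b(\tau e^{-\tau})^b/d$, which is the right side of (15).

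By (9), these limits sum to $\tau/d=1-\theta$. By Lemma 7, mass $\theta$ goes to weights of order $n$. No mass is left over, so every lower bound is the actual limit.

**Step 2: the case $d\le1$.** Here $\pi_n\to0$ by (a). This proves (c) and the first claim of (b).

Suppose that $d<1$. Let $G$ be the random digraph on $n$ vertices with arc probability $p$ and no loops. A matrix whose support has a unique perfect matching is nonsingular. By Harris's inequality,

$$
P_n\ge n!\,p^n\Pr\{G\text{ is acyclic}\}\ge n!\,p^n\prod_{\ell\ge2}(1-p^\ell)^{n^\ell/\ell}\ge c\,n!\,p^n
$$

for some $c>0$ and all large $n$.

The inverse of a matrix is a polynomial in that matrix. So the weight of row $i$ of the inverse is at most the number of vertices reachable from $i$ in the digraph of nonzero entries. Also, the mean squared row weight of the inverse is unchanged by permuting the columns of the matrix. Summing over the $n!$ possible perfect matchings, each moved to the diagonal, gives

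$$
E[W_n^2]\le\frac{n!\,p^n}{P_n}\,E\big[(\text{number of vertices reachable from }1\text{ in }G)^2\big]=O(1).
$$

The last bound follows by comparison with a subcritical branching process. Thus $E[W_n]$ tends to the mean of (15). That law is the Borel law with parameter $d$, whose mean is $1/(1-d)$.

**Step 3: combinations of rows.** Let $d>1$. Call a row of $H^{-1}$ *heavy* if its weight exceeds $\bar q\theta n/2$, and let $N$ count the heavy rows. We claim that, for every deterministic $h$ of bounded weight,

$$
\frac Nn\to\theta,\qquad \frac{\mathrm{wt}(hH^{-1})}{\bar qn}-\theta\,1\{h_i\ne0\text{ for some heavy row }i\}\to0 \tag{16}
$$

in probability. For $d=\infty$, this follows from Lemma 8.

Let $1<d<\infty$, and let $\mathcal E$ be the event that the random row $\tilde h$ vanishes at all heavy indices. By (a), $E[N]/n\to\theta$. Jensen's inequality gives

$$
\Pr\{\mathcal E\}=E[e^{-\beta N}]\ge e^{-\beta E[N]}\to e^{-x}. \tag{17}
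$$

Part (a) also gives

$$
E[\mathrm{wt}(\tilde hH^{-1});\,\mathcal E]\le np\,E[W_n;\,W_n\le\bar q\theta n/2]=o(n).
$$

So on $\mathcal E$, the normalized weight of $\tilde hH^{-1}$ tends to zero. By Lemma 7, this weight is near zero with limiting probability exactly $e^{-x}$, and is otherwise near $\theta$. Therefore (17) is asymptotically an equality, and strict convexity forces $N/n\to\theta$. It also follows that the second statement in (16) holds for $\tilde h$.

For each fixed $r$, the event $\mathrm{wt}(\tilde h)=r$ has probability bounded away from zero. By symmetry, all vectors of weight $r$ give the same law in (16). This proves the claim.

**Step 4: total weight and joint law for $d>1$.** By (a),

$$
E\left|\frac{\mathrm{wt}(H^{-1})}{\bar qn^2}-\frac{\theta N}n\right|\to0.
$$

Together with (16), this proves (b).

For (c), let $B$ consist of the first $k$ rows of $H^{-1}$, and let $\xi_i$ indicate that row $i$ is heavy. By exchangeability and (16), the $\xi_i$ are asymptotically independent Bernoulli variables with mean $\theta$.

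By symmetry, we may generate the submatrix by sampling $k$ columns of $B$ and multiplying each by an independent uniform nonzero scalar. Sampling with replacement changes its law by $O(k^2/n)$. Given $B$, one such column $V$ satisfies, for each $h\in F_q^k$,

$$
E[\chi(hV)\mid B]=1-\frac{\mathrm{wt}(hB)}{\bar qn}=1-\theta\,1\{h_i\xi_i\ne0\text{ for some }i\}+o(1)
$$

in probability. Apart from the error term, these are the Fourier coefficients of $(\xi_i\zeta_1U_{i1})_{i\le k}$ given the $\xi_i$. Since $q$ and $k$ are fixed, Fourier inversion proves (c). ∎

**Corollary 1.** *As $n\to\infty$,*

$$
\sup_{q}\ \sup_{1/q\le p_0<1}\ \Big|\pi_n-\Big(1-\frac1q\Big)\,\theta\big(n(1-p_0)\big)^2\Big|\to0.
$$

*Proof.* Any sequence of parameters has a subsequence on which $np$ converges in $[0,\infty]$. On that subsequence the difference tends to zero, by Theorem 2(a) and the continuity of $\theta$. ∎

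*Remark:* The analysis in [1] works with the reduced row echelon form $(I,\,A_1^{-1}A_2)$. Suppose that the block $A_1$ is $n\times n$ and conditioned to be nonsingular, and that $0<d<\infty$. The transpose of Lemma 7 shows that an entry of $A_1^{-1}A_2$ is nonzero with probability $\bar q\,\theta(1-e^{-d\theta})+o(1)$.

## IV. Numerical Results

Table I evaluates the limits by solving (2). No simulation is involved.

**Table I. Limiting parameters of the inverse**

| $d$ | 0.5 | 1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $\theta$ | 0 | 0 | 0.348 | 0.547 | 0.786 | 0.962 |
| $\tau$ | 0.5 | 1 | 0.978 | 0.906 | 0.642 | 0.192 |
| $\lim\pi_n$ for $q=2$ | 0 | 0 | 0.061 | 0.150 | 0.309 | 0.462 |
| $\lim\pi_n$ for $q=256$ | 0 | 0 | 0.121 | 0.298 | 0.616 | 0.921 |

The approximation in [1, Lemma 3] gives $\lim\pi_n=0$ in every column. For $d<1$ it correctly predicts a sparse inverse, but the mean row weight is $1/(1-d)$ rather than $d$.

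For $1<d<\infty$ and fixed $q$, independence fails as well. Two entries of one row are both nonzero with limiting probability $\bar q^2\theta^3$, whereas independence would give $\bar q^2\theta^4$. For $d=\infty$, any fixed number of entries become independent, but they are uniform however sparse the code is.

## V. Conclusion and Future Work

We determined the limit law of the inverse of a sparse square decoding matrix. For finite $d$, a source packet depends on a bounded number of coded packets with limiting probability $1-\theta$. Otherwise it depends on about $(1-1/q)\theta n$ of them. The same law governs the damage done by one corrupted coded packet. Neither the threshold $d=1$ nor the function $\theta$ depends on the field.

Three questions remain open. We have not obtained a rate of convergence in Corollary 1. The joint law is proved only for fixed $q$. We also do not treat a receiver that selects $n$ independent packets from a larger collection, since that selection changes the conditioning.

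## Appendix

### Proof of Lemma 3

For a vertex $u$ of a rooted tree, let $\ell(u)$ be the size of the subtree rooted at $u$. Decomposing a tree at its root shows that the solution of (10) is

$$
v_a=\frac1{a!}\sum_T\ \prod_{u\ne\text{root}}f(\beta\ell(u)),
$$

where $T$ ranges over the $a^{a-1}$ rooted labelled trees on $a$ vertices. This gives $t_a\le v_a\le f(a\beta)^at_a$.

Define $y_0=1$ and $y_a=f(a\beta)\sum_{b=1}^at_by_{a-b}$. Equivalently,

$$
y_a=\sum_{r\ge1}\ \sum_{b_1+\dots+b_r=a}\ \prod_{i=1}^rt_{b_i}\,f\big(\beta(b_1+\dots+b_i)\big).
$$

*Comparison of $v_a$ and $y_a$.* Following Joyal [21], mark a vertex of $T$ and delete the edges of its path to the root. This is a bijection onto sequences of rooted trees whose vertex sets partition the labels. The $i$th vertex of the path has $\ell=b_1+\dots+b_i$. Since $f\ge1$, we obtain $y_a\le a\,f(D)\,v_a$.

For the reverse inequality, fix $\varepsilon\in(0,D)$. The root and the vertices with $\beta\ell(u)>\varepsilon$ form a subtree with at most $D/\varepsilon$ leaves. List its vertices in postorder, visiting children in order of their labels, and delete its edges. We obtain a sequence of rooted trees, and the $i$th listed vertex has $\ell\le b_1+\dots+b_i$.

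The parent of each listed vertex is the next one, unless the next one is a leaf of the subtree. So each sequence comes from at most $(a^2+1)^{D/\varepsilon}$ trees. Since $f$ increases,

$$
v_a\le f(\varepsilon)^a\,(a^2+1)^{D/\varepsilon}\,y_a.
$$

Letting $\beta\to0$ and then $\varepsilon\to0$ gives $\beta\ln v_a=\beta\ln y_a+o(1)$ uniformly.

*Growth of $y_a$.* Put $z(s)=e^{-\psi(1/f(s))}\le1/e$. By (9), $\sum_bf(s)t_bz(s)^b=1$. The numbers $\tilde y_a=y_a\prod_{j\le a}z(j\beta)$ satisfy

$$
\tilde y_a=\sum_{b=1}^aw_{a,b}\,\tilde y_{a-b},\qquad w_{a,b}=f(a\beta)\,t_b\prod_{j=a-b+1}^az(j\beta).
$$

The weights are bounded by the summable sequence $f(D)t_be^{-b}$. For fixed $b$, they differ from $f(a\beta)t_bz(a\beta)^b$ by $o(1)$, uniformly in $a$.

Hence, given $\delta\in(0,1)$, there is an $a_0$ with the following property for all small $\beta$. The sum $\sum_bw_{a,b}$ is at most $1+\delta$ for every $a\le D/\beta$, and at least $1-\delta$ when also $a\ge a_0$. Since $y_a\ge1$, induction gives

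$$
z(D)^{a_0}(1-\delta)^a\le\tilde y_a\le(1+\delta)^a.
$$

Thus $\beta\ln\tilde y_a\to0$ uniformly. The Riemann sum $-\beta\sum_{j\le a}\ln z(j\beta)$ equals $I(a\beta)+o(1)$, which completes the proof. ∎

### Proof of Lemma 5

A nonsingular matrix has a perfect matching in its support, so $P_n\le P_n^*$. For the other bound, we interpolate through matrices that contain both constants and indeterminates. These are mixed matrices in the sense of Murota [22].

*Interpolation.* Let $0\le\lambda\le\beta$. Let $A_0$ have independent entries of the form (1), with $p_0e^\lambda$ in place of $p_0$. Independently, place a Poisson number of *marks*, with mean $\mu=n^2\lambda$, in independent uniform cells. A mark $e$ in cell $(i_e,j_e)$ adds its own indeterminate $z_e$ to that entry.

Call the resulting matrix $A$, and let $\alpha(\lambda)$ be the probability that $\det A$ is a nonzero polynomial. Then $\alpha(0)=P_n$ and $\alpha(\beta)=P_n^*$.

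The cells are independent. A cell is marked with probability $1-e^{-\lambda}$, and then acts as a free indeterminate. It is unmarked and zero with probability $p_0$. It is unmarked and equal to a given nonzero constant with probability $(e^{-\lambda}-p_0)/(q-1)$.

Given the other cells, $\det A$ is an affine function of the entry in one cell. Call the cell *fragile* if this function is nonconstant and its root lies in $F_q\setminus\{0\}$. Let $\Lambda$ be the expected number of fragile cells. Differentiating the product measure gives

$$
\alpha'(\lambda)=\frac{e^{-\lambda}}{q-1}\,\Lambda.
$$

Call a mark $e$ *critical* if $\det A$ is nonzero and divisible by $z_e-c$ for some $c\in F_q\setminus\{0\}$. Let $K$ count the critical marks.

A fragile cell contains a critical mark whenever it has exactly one mark and its entry in $A_0$ differs from the root. Fragility depends only on the other cells, and any given nonzero value of $A_0$ has probability at most $1/q$. Hence $E[K]\ge\lambda e^{-\lambda}\bar q\,\Lambda$, and for $\lambda>0$,

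$$
\alpha'(\lambda)\le\frac q{(q-1)^2}\,\frac{E[K]}\lambda. \tag{18}
$$

*Permuting the columns of critical marks.* Suppose that a set $S$ of $s$ marks are all critical. Let $A'$ be $A$ with these marks removed. The determinant has degree at most one in each $z_e$, so

$$
\det A=\det A'\prod_{e\in S}(1-z_e/c_e)
$$

for nonzero constants $c_e$. In particular, $A'$ is nonsingular.

Define an $s\times s$ matrix $C$ by $C_{ee'}=(A'^{-1})_{j_e,i_{e'}}$. By Sylvester's determinant identity,

$$
\det\big(I+\mathrm{diag}(z_e)\,C\big)=\prod_{e\in S}(1-z_e/c_e).
$$

So the diagonal entries of $C$ are nonzero, and each principal minor equals the product of its diagonal entries.

It follows that the nonzero off-diagonal entries of $C$ contain no directed cycle. Indeed, a shortest such cycle has no chord. The principal minor on its vertices would then differ from the diagonal product by exactly one nonzero term.

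Now move each mark $e\in S$ to the cell $(i_e,j_{\eta(e)})$, for a permutation $\eta$ of $S$. If all these marks are again critical, the same argument shows that $C_{\eta(e),e}\ne0$ for every $e$. Since there is no cycle, $\eta$ is the identity. Thus at most one of the $s!$ equally likely assignments of columns makes all of $S$ critical, and none does unless $A'$ is nonsingular.

*Moments.* Let $\alpha_k$ be the probability of nonsingularity given $k$ marks. The preceding argument gives

$$
E\binom Ks\le\sum_{k\ge s}\frac{e^{-\mu}\mu^k}{k!}\binom ks\frac{\alpha_{k-s}}{s!}=\frac{\mu^s}{s!^2}\,\alpha(\lambda)\qquad(s\ge1).
$$

Since $K=0$ when $A$ is singular,

$$
E[5^K\mid\det A\ne0]\le\sum_{s\ge0}\frac{(4\mu)^s}{s!^2}\le e^{4\sqrt\mu}.
$$

Jensen's inequality and $4/\ln5<5/2$ give $E[K]\le\frac52n\sqrt\lambda\,\alpha(\lambda)$. Substituting in (18) and integrating $\alpha'/\alpha$ over $[0,\beta]$ proves the lemma. ∎

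### Proof of Lemma 8

Suppose that $\mathrm{wt}(h)\le k$ and $np\ge2$. Fix a vector $y$ with support $S$ of size $s\ge1$, and put

$$
m=\min(1,sp),\qquad \phi=\frac1q+\bar q\rho^s.
$$

For each column $M_j$, the character computation in Lemma 1 shows that $yM_j$ takes any given value with probability at most $\phi$.

Suppose that $M$ is nonsingular and $yM=h$. By Laplace expansion, there is a set $Y$ of $s$ columns such that the blocks $S\times Y$ and $S^c\times Y^c$ are both nonsingular. The second event has probability $P_{n-s}$ and is independent of the rows in $S$.

Each column $j\in Y$ has a nonzero entry in $S$, and has at least two if $h_j=0$. Given a support that meets $S$, the equation $yM_j=h_j$ holds with probability at most $1/(q-1)$. Such a column therefore contributes a factor at most $m/(q-1)$, or at most $m^2/(q-1)$ if $h_j=0$. Summing over $S$, $Y$ and the $(q-1)^s$ vectors $y$ gives

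$$
\Pr\{\mathrm{wt}(hH^{-1})=s\}\le\binom ns\sum_{i=0}^{\min(k,s)}\binom ki\binom n{s-i}m^{2s-i}\,\phi^{n-s}\,\frac{P_{n-s}}{P_n}. \tag{19}
$$

*Small weights.* For $s\le n/2$, we have

$$
\binom n{s-i}\le\binom ns\Big(\frac{2s}n\Big)^i\le\binom nsm^i,\qquad \phi\le\frac{1+e^{-m}}2\le e^{-m/3}.
$$

Also $P_{n-s}/P_n\le4^s$ by (7). With $u=nm/s=\min(n/s,np)$, the bound (19) is therefore at most

$$
2^k\big(4e^2u^2e^{-u/6}\big)^s.
$$

For a small absolute constant $c_0$ and all large $n$, the base is at most $1/2$ whenever $s\le c_0n$. For each fixed $s$, it tends to zero. So the weights $s\le c_0n$ have total probability $o(1)$.

*Large weights.* For $s>c_0n$, we have $\phi=1/q+o(1)$ uniformly. We use the bound $P_n\ge\prod_{i=1}^n(1-p_0^i)$ of [5, Th. 6.3], which holds for $p_0\ge1/q$. It gives

$$
\ln P_n\ge\int_0^\infty\ln(1-e^{-pu})\,du\ge-\frac2p=-o(n).
$$

By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is constant. Fix $\varepsilon>0$.

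If $q\to\infty$ and $c_0n<s\le(1-\varepsilon)n$, then (19) is at most $4^n\phi^{\varepsilon n}e^{o(n)}$. Since $\phi\to0$, these terms sum to $o(1)$.

If $q$ is constant, a direct union bound over $y$ gives

$$
\Pr\{\mathrm{wt}(hH^{-1})=s\}\le\binom ns(q-1)^s\frac{\phi^n}{P_n}=\Pr\{\mathrm{Bin}(n,\bar q)=s\}\,e^{o(n)}.
$$

By Hoeffding's inequality, the terms with $|s-\bar qn|>\varepsilon n$ sum to $o(1)$. In both cases the lemma follows. ∎
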